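\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}

\title{Tight Regret for Budgeted Power Shutoff Scheduling with Forecasts,\\ Independent Risk Levels, and Small Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lesage-Landry, Pellerin, Taylor, and Callaway schedule $N$ public safety power shutoffs over $T$ days by adding a switching cost to the multiple secretary problem. Without that cost, and with independent, identically distributed (i.i.d.) daily values on a finite set, the regret against hindsight is bounded uniformly in $N$ and $T$. We show that this guarantee is lost with the switching cost, and that forecasts do not restore it. We assume that the daily saving from a shutoff is i.i.d.\ on a finite set of at least three levels, that the two highest levels are nonnegative, and that the switching cost is positive and below half the spacing of the levels. If the operator sees $L\le(1-\varepsilon)T$ days ahead, with $\varepsilon>0$ fixed, then the optimal regret at the worst budget is
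\[
\Theta\left(\frac{Tq^{L}}{L+1}+\frac{\sqrt{T\log\log T}}{(\log T)^{2}}\right),
\]
where $q$ is the largest probability of a nonnegative level. A forecast of logarithmic length therefore attains the same order of worst-case regret as a forecast covering $99\%$ of the season. The lower bounds hold for all policies, and the upper bound is attained by an explicit threshold policy.
\end{abstract}

\section{Introduction}

When dry and windy weather makes it likely that a power line will start a fire, a utility may turn the line off. Such a public safety power shutoff (PSPS) leaves customers without electricity and must be used sparingly~\citep{rhodes}. \citet{source} study how to spend a budget of $N$ shutoff days over a season of $T$ days. They view this as a multiple secretary problem in which de-energizing and re-energizing the grid has a cost, and they adapt the dynamic program of \citet{ag} to it. The main theorem of \citet{ag} is that, for i.i.d.\ values with finite support, the optimal policy is within a constant of the best selection in hindsight, uniformly in $N$ and $T$. Whether anything similar survives the switching cost is not addressed in~\citep{source}.

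The dynamic program is optimal for the information it is given, so better schedules require better information. In this work, we determine how close to hindsight it can be brought by a forecast of the next $L$ days. We consider i.i.d.\ risk with at least three levels, the two highest of which justify a shutoff, and a small positive switching cost (Assumption~\ref{as:main}). We obtain three results.
\begin{enumerate}
\item For every $L\le(1-\varepsilon)T$, there is a budget at which every policy has regret $\Omega(\sqrt{T\log\log T}/(\log T)^2)$ (Section~\ref{sec:long}).
\item For short forecasts, there is a budget at which every policy has regret $\Omega(Tq^L/(L+1))$, where $q$ is the largest probability of a level that justifies a shutoff (Section~\ref{sec:short}).
\item An explicit policy attains the sum of these two orders at every budget (Section~\ref{sec:match}).
\end{enumerate}

The mechanism is as follows. Suppose that $\ell$ days of moderate risk, each worth $r$, lie between two days of high risk. Staying de-energized through them also saves one switching cost $s$, so each is effectively worth $r+s/\ell$. Finitely many risk levels thus produce infinitely many effective values. Stretches whose length is a suitable multiple of $\log T$ occupy about $\sqrt T$ days in total, which is the size of the fluctuations in the demand for shutoffs. Whether they deserve the budget then depends on the weather at the end of the season, and their effective values differ by about $1/(\log T)^2$. The factor $\sqrt{\log\log T}$ arises because one of the two possible mistakes costs $\log T$ times more than the other.

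\paragraph*{Related work.}
Bounded regret for finite supports was proved by \citet{ag} and, for several resources, by \citet{bw} and \citet{vb}. For continuous values with a density bounded above and below on an interval, the regret is logarithmic~\citep{lueker,bray}. Gaps in the support raise it to $(\log T)^2$, as shown by the upper bounds of \citet{bkk} and \citet{jmz} and the recent lower bound of \citet{zhang}. The closest work is that of \citet{bkk}, who obtain polynomial regret for distributions that have little mass near a gap. These papers have neither switching costs nor forecasts. In our setting the distribution has finite support, and the thin mass near a gap is created by the switching cost.

We now turn to work on switching costs and forecasts. \citet{pause} give competitive ratios for selecting a fixed number of periods under switching costs and adversarial prices. For smooth, strongly convex costs with no budget, \citet{lql} show that the regret decays exponentially in the forecast length. In queueing admission control, \citet{ssx} show that a logarithmic window recovers the heavy-traffic performance of full foresight. Our regret also decays exponentially at first, but it stops at a floor of order $T^{1/2-o(1)}$. We are not aware of an earlier regret bound that exhibits this floor for the multiple secretary problem with switching costs.

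We borrow several ideas. The effective values are the total variation denoising of the daily values, whose form and relation to binary problems are classical~\citep{dk,sc,cd}. Our policy re-solves infrequently and keeps a safety margin around one threshold, following~\citep{bw} and the conservativeness with respect to gaps of~\citep{bkk}. The first lower bound is a two-scenario argument in the spirit of~\citep{ag,bkk}, carried out by a change of measure.

Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:analysis} proves them. Section~\ref{sec:example} presents an example, and Section~\ref{sec:conclusion} concludes.

\section{PSPS Scheduling with Forecasts}
\label{sec:model}

We use the cost model of~\citep{source} with constant coefficients. Let $u_t\in\{0,1\}$, $t=1,\dots,T$, indicate a shutoff, and set $u_0=u_{T+1}=0$. Let $\varphi_t$ be the probability of high ignition risk on the day to which $u_t$ applies. If $A$ is the wildfire cost and $a$ is the daily revenue loss, then a shutoff saves $W_t=A\varphi_t-a$ in expectation. Let $s=s_1+s_2$ be the cost of one de-energization and one re-energization. Relative to never shutting off, the schedule $\uu$ saves
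\[
V(\uu)=\sum_{t=1}^T W_tu_t-\frac s2\sum_{t=0}^T|u_{t+1}-u_t|.
\]

\begin{assumption}
\label{as:main}
The $W_t$ are i.i.d.\ and take the levels $r_1<\dots<r_m$ with probabilities $p_1,\dots,p_m>0$. Moreover, $m\ge3$, $r_{m-1}\ge0$, and $0<2s<\min_j(r_{j+1}-r_j)$.
\end{assumption}

Let $L\ge0$ and $0\le N\le T$ be integers. An \emph{$L$-policy} chooses $u_t$ from $W_1,\dots,W_{\min\{t+L,T\}}$ and an independent random seed, and always satisfies $\sum_tu_t\le N$. Let $H$ be the maximum of $V(\uu)$ over all schedules with $\sum_tu_t\le N$. The optimal regret is
\[
\Reg(T,N,L)=\E[H]-\sup_{L\text{-policies}}\E[V(\uu)].
\]

This problem is an instance of the hard-budget problem in~\citep[Section 3.1]{source}. The Markov state there can be taken to be $(W_t,\dots,W_{t+L})$ together with the current high-risk indicator. The supremum above is then the value of their dynamic program. Our results also cover their Scenario~1, in which each shutoff beyond the $N$th incurs a penalty $\gamma$, whenever $\gamma\ge r_m$. Indeed, canceling all shutoffs after the $N$th adds no switching cost and loses at most $r_m$ per canceled day, both online and in hindsight.

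Throughout, Assumption~\ref{as:main} holds, $\varepsilon\in(0,1)$ is fixed, and
\[
q=\max\{p_j: r_j\ge0\},\qquad B=\sqrt{T\log\log T},\qquad \Gamma=\frac{B}{(\log T)^2}.
\]
The positive constants $c$ and $C$ may change from line to line. They depend only on the levels, their probabilities, $s$, and $\varepsilon$. All statements are for $T$ larger than a constant of the same kind.

\subsection{Long Forecasts}
\label{sec:long}

The first result holds even when the operator knows most of the season on its first day.

\begin{proposition}
\label{prop:long}
There is a budget $N$ such that $\Reg(T,N,L)\ge c\,\Gamma$ for all $L\le(1-\varepsilon)T$.
\end{proposition}

\subsection{Short Forecasts}
\label{sec:short}

With a short forecast, the operator must also commit to a stretch of similar days before seeing where it ends.

\begin{proposition}
\label{prop:short}
If $Tq^L/(L+1)\ge\Gamma$, then there is a budget $N$ such that $\Reg(T,N,L)\ge c\,Tq^L/(L+1)$.
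\end{proposition}

\subsection{Optimal Order of the Regret}
\label{sec:match}

The policy of Section~\ref{sec:policy} matches both bounds. It changes its threshold $O(\log T)$ times and never looks more than $O(\log T)$ days ahead.

\begin{proposition}
\label{prop:upper}
For all $N$ and $L$, we have $\Reg(T,N,L)\le C\big(Tq^L/(L+1)+\Gamma\big)$.
\end{proposition}

Together, the three propositions give our main result.

\begin{theorem}
\label{th:main}
Under Assumption~\ref{as:main}, uniformly over $0\le L\le(1-\varepsilon)T$,
\[
\max_{0\le N\le T}\Reg(T,N,L)=\Theta\left(\frac{Tq^L}{L+1}+\frac{\sqrt{T\log\log T}}{(\log T)^2}\right).
\]
\end{theorem}

The two terms have the same order at
\begin{equation}
L^\star=\frac{\log T+2\log\log T-\log\log\log T}{2\log(1/q)}.
\label{eq:Lstar}
\end{equation}
For $L\le L^\star-k$ with $k\ge0$, the worst-case regret is at least $cq^{-k}\Gamma$. Extending the forecast from $\lceil L^\star\rceil$ to $(1-\varepsilon)T$ days improves it by at most a constant factor. In contrast, when $s=0$, as in the critical-peak pricing model of~\citep{source}, the regret for i.i.d.\ finite values is bounded already at $L=0$~\citep{ag}.

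\section{Analysis of Policies}
\label{sec:analysis}

We first absorb the switching cost into a daily index. We then prove the lower bounds and analyze the policy.

\subsection{Problem Reformulation}

Extend $(W_t)$ to an i.i.d.\ sequence on $\mathbb Z$. The added days do not affect $V$, and a policy can simulate them from its seed. A \emph{run} is a maximal interval on which $W_t$ is constant. It is a \emph{valley} if both neighboring days have higher levels, a \emph{peak} if both have lower levels, and a \emph{step} otherwise.

Fix $K\in\{1,2,\dots\}\cup\{\infty\}$. We define numbers $z_t\in[-s/2,s/2]$ and $\chi_t$. Whenever $W_{t+1}\ne W_t$, set $z_t=\frac s2\sgn(W_{t+1}-W_t)$. Consider a run on days $\alpha+1,\dots,\alpha+\ell$, and let $\ell'=\min\{\ell,K\}$. On its first $\ell-\ell'$ days, set $z_t=z_\alpha$ and $\chi_t=-2z_\alpha/K$. On its last $\ell'$ days, set $\chi_t=0$ and let $z_t$ move from $z_\alpha$ to $z_{\alpha+\ell}$ in $\ell'$ equal increments. The \emph{index} of day $t$ is
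\[
\theta_t=W_t+z_t-z_{t-1}+\chi_t.
\]
For a run at level $r_j$, this gives:
\begin{itemize}
\item $\theta_t=r_j+s/\ell'$ throughout a valley, and $\theta_t=r_j-s/\ell'$ throughout a peak;
\item $\theta_t=r_j$ on the last $\ell'$ days of a step, and $\theta_t=r_j\pm s/K$ on its earlier days, with the plus sign if the step is entered from above.
\end{itemize}
The process $(\theta_t)$ is stationary. For finite $K$, the index $\theta_t$ is determined by the days up to $t+K$. Indeed, if $W_t=\dots=W_{t+K}$, then $\theta_t=W_t-2z_\alpha/K$. Otherwise, the first day after the run is at most $t+K$. For $K=\infty$, we have $\chi_t=0$.

For a schedule $\uu$, define the \emph{slack}
\[
\sigma_t(\uu)=\frac s2|u_{t+1}-u_t|-z_t(u_{t+1}-u_t)\in[0,s],\qquad \sigma(\uu)=\sum_{t=0}^T\sigma_t(\uu).
\]

\begin{lemma}
\label{lem:index}
\leavevmode
\begin{enumerate}
\item[(a)] Every schedule satisfies $V(\uu)=\sum_{t=1}^T(\theta_t-\chi_t)u_t-\sigma(\uu)$.
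\item[(b)] Suppose that the season is split into $k$ intervals, and that on each of them $u_t$ is a nondecreasing function of $\theta_t$. Then $\sigma(\uu)\le(k+1)s$.
\item[(c)] Let $K=\infty$ and $N\ge1$. Let $\mu^\star$ be the positive part of the $N$th largest of $\theta_1,\dots,\theta_T$. If $\sum_tu_t\le N$, then
\begin{equation}
H-V(\uu)+3s\ \ge\ \sum_{t=1}^T\Big[(\theta_t-\mu^\star)^+(1-u_t)+(\mu^\star-\theta_t)^+u_t\Big]+\sigma(\uu).
\label{eq:loss}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Part (a) follows from the summation by parts $\sum_{t=0}^Tz_t(u_{t+1}-u_t)=\sum_{t=1}^T(z_{t-1}-z_t)u_t$.

For (b), we claim that $\theta_{t+1}\neq\theta_t$ implies $z_t=\frac s2\sgn(\theta_{t+1}-\theta_t)$. Between two runs, this holds because $|\theta_t-W_t|\le s$ and the levels are more than $2s$ apart. Within a run, the index changes only in a step longer than $K$. There it falls if $z_t=-s/2$ and rises if $z_t=s/2$. The claim gives $\sigma_t(\uu)=0$ whenever $t$ and $t+1$ lie in the same interval. At most $k+1$ terms remain.

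For (c), select all days with $\theta_t>\mu^\star$. If $\mu^\star>0$, add the earliest days with $\theta_t=\mu^\star$ until $N$ days are selected. By (a) and (b) with $k=2$,
\[
H\ge\mu^\star N+\sum_t(\theta_t-\mu^\star)^+-3s.
\]
By (a) and $\mu^\star\ge0$, we also have $V(\uu)\le\mu^\star N+\sum_t(\theta_t-\mu^\star)u_t-\sigma(\uu)$. Subtracting gives~\eqref{eq:loss}.
\end{proof}

Next, we control how often each index occurs. For an interval of days $I$, let
\[
D(I)=\max_{I'}\sum_v\Big|\#\{t\in I':\theta_t=v\}-|I'|\,\PP(\theta_0=v)\Big|,
\]
where $I'$ ranges over the initial segments of $I$ and $v$ over the values of the index.

\begin{lemma}
\label{lem:conc}
Suppose that $\max_jp_j\le\bar p<1$. There is $C_0\ge1$, depending only on $m$ and $\bar p$, such that for every $K$, every interval $I$ of length $n\in[T^{1/4},T]$, and every $\omega\in[1,3\log T]$,
\[
\PP\big(D(I)>C_0\sqrt{n\omega}\big)\le C_0e^{-\omega}.
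\]
In particular, $D(I)=o(B)$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The \emph{type} $\nu$ of a run consists of its level, its length $\ell_\nu$, and the levels of its two neighbors. The type determines the indices in the run. A run of type $\nu$ starts on a given day with probability $a_\nu\le\bar p^{\,\ell_\nu}$. Let $n_\nu(I')$ be the number of such starts in $I'$.

Choose $\ell_0=O(\log T)$ so that a given day lies in a run longer than $\ell_0$ with probability at most $T^{-4}$. Except with probability $T^{-3}\le e^{-\omega}$, no such run meets $I$. In that case,
\begin{equation}
D(I)\le\sum_{\nu:\,\ell_\nu\le\ell_0}\ell_\nu\max_{I'}\big|n_\nu(I')-|I'|a_\nu\big|+2\ell_0+1.
\label{eq:types}
\end{equation}
Here $2\ell_0$ accounts for the runs crossing the ends of $I'$, and $1$ for the expected number of days in longer runs.

Fix a type of length $\ell$. Starts on days in the same residue class modulo $\ell+2$ are independent. We use the maximal Bernstein inequality~\citep{freedman}: for independent centered variables bounded by one in absolute value, with total variance at most $w$, some partial sum exceeds $\sqrt{2wy}+2y$ in absolute value with probability at most $2e^{-y}$. Apply it to each type and residue class with $w=n\bar p^{\,\ell}$ and $y=\omega+\ell$. The total failure probability is at most $2m^3\sum_\ell(\ell+2)e^{-\omega-\ell}\le Ce^{-\omega}$. When there is no failure, the sum in~\eqref{eq:types} is at most
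\[
m^3\sum_{\ell\le\ell_0}\ell(\ell+2)\Big(\sqrt{2n\bar p^{\,\ell}(\omega+\ell)}+2(\omega+\ell)\Big)\le C\sqrt{n\omega}+C(\log T)^4\le C\sqrt{n\omega}.
\]
The last statement follows by taking $\omega=\sqrt{\log\log T}$.
\end{proof}

\subsection{Lower Bounds}

In this section, $K=\infty$. All terms on the right-hand side of~\eqref{eq:loss} are nonnegative, so we may keep only some of them and restrict the expectation to any event. All $o(1)$ terms are uniform over policies and over $L$.

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Write $r=r_{m-1}$ and $p=p_{m-1}$. A given day lies in a valley of level $r$ and length $\ell$ with probability $\pi_\ell=\ell p^\ell p_m^2$. Hence
\begin{equation}
\rho:=\PP(\theta_0>r)=p_m+\frac{p\,p_m^2}{(1-p)^2}.
\label{eq:rho}
\end{equation}
Let $\kappa>0$ be a constant to be chosen, and let $\ell$ be the largest integer with $T\pi_\ell\ge\kappa B$. Then $\ell=\Theta(\log T)$. Because $\pi_{\ell+1}\ge p\pi_\ell$, we have $T\pi_\ell\le\kappa B/p$ and $T\pi_{\ell+1}\ge p\kappa B$. Set
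\[
\mu=r+s/\ell,\qquad N=\big\lfloor T\big(\PP(\theta_0>\mu)+\pi_\ell/2\big)\big\rfloor.
\]
By Lemma~\ref{lem:conc}, $\mu^\star=\mu$ with probability $1-o(1)$. Since $\sum_{k\ge\ell}\pi_k\le\pi_\ell/(1-p)^2$, we also have
\begin{equation}
T\rho-N\le C_1\kappa B,\qquad\text{where } C_1=\frac{2}{p(1-p)^2}.
\label{eq:deficit}
\end{equation}

Let $n=\lfloor\varepsilon T/2\rfloor\ge\varepsilon T/3$. Call $t\le n$ a \emph{test day} if $\theta_t=r+s/(\ell+1)$. The expected number of test days is at least $\varepsilon p\kappa B/3$. By Lemma~\ref{lem:conc}, with probability $1-o(1)$ there are at least $2y$ of them, where $y=\varepsilon p\kappa B/8$. Fix an $L$-policy. Let $Y_1$ and $Y_0$ count the test days with $u_t=1$ and $u_t=0$, respectively. At least one of the events $\{Y_1\ge y\}$ and $\{Y_0\ge y\}$ has probability at least $1/3$.

Suppose first that $\PP(Y_1\ge y)\ge1/3$. When $\mu^\star=\mu$, each test day with $u_t=1$ contributes $s/(\ell(\ell+1))$ to~\eqref{eq:loss}. The regret is therefore at least $ys/(4\ell(\ell+1))-3s\ge c\,\Gamma$.

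Suppose now that $\PP(Y_0\ge y)\ge1/3$. Let $\delta=2C_1\kappa B/n$. Define $\QQ$ by moving probability $\delta$ from level $r_m$ to level $r_1$ on each of the days $T-n+1,\dots,T$, leaving everything else unchanged. The variable $Y_0$ depends only on the seed and on the days up to $n+\max\{L,\ell+1\}\le T-n$. Thus $\QQ(Y_0\ge y)\ge1/3$.

For the modified daily distribution, the quantity~\eqref{eq:rho} is at most $\rho-\delta$. Under $\QQ$, the indices on each of $[1,T-n]$ and $[T-n+1,T]$ agree with those of an i.i.d.\ sequence having the corresponding distribution, except in the runs that contain the endpoints. These runs have bounded expected length. Applying Lemma~\ref{lem:conc} to the two intervals and using~\eqref{eq:deficit}, we obtain, with $\QQ$-probability $1-o(1)$,
\[
\#\{1\le t\le T:\theta_t>r\}\le T\rho-n\delta+o(B)<N.
\]
Because $r\ge0$, this implies $\mu^\star\le r$. The event $\mathcal E=\{Y_0\ge y,\ \mu^\star\le r\}$ thus has $\QQ(\mathcal E)\ge1/4$. By the Cauchy--Schwarz inequality,
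\[
\PP(\mathcal E)\ge\frac{\QQ(\mathcal E)^2}{\E[(d\QQ/d\PP)^2]}\ge\frac1{16}\Big(1+\frac{\delta^2}{p_1}+\frac{\delta^2}{p_m}\Big)^{-n}\ge\frac1{16}\exp\Big(-n\delta^2\Big(\frac1{p_1}+\frac1{p_m}\Big)\Big).
\]
We have $n\delta^2\le12C_1^2\kappa^2\varepsilon^{-1}\log\log T$. Choosing $\kappa^2=\varepsilon/\big(12C_1^2(1/p_1+1/p_m)\big)$ gives $\PP(\mathcal E)\ge1/(16\log T)$. On $\mathcal E$, each test day with $u_t=0$ contributes at least $s/(\ell+1)$ to~\eqref{eq:loss}. The regret is therefore at least $ys/(16(\ell+1)\log T)-3s\ge c\,\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Choose $j$ with $r_j\ge0$ and $p_j=q$. If $j<m$, call the levels above $r_j$ \emph{outer} and set $\mu=r_j+s/(L+2)$. If $j=m$, call all other levels outer and set $\mu=r_m-s/(L+2)$. In both cases $\mu>0$. Let $b$ be the total probability of the outer levels. Then $\pi:=\PP(\theta_0=\mu)=(L+2)q^{L+2}b^2$.

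The hypothesis gives $L=O(\log T)$. It also gives $T\pi\ge cB$. This is clear if $q^L\ge T^{-1/4}$. Otherwise $L\ge c\log T$, and $T\pi\ge c(L+1)^2\Gamma\ge cB$. Set $N=\lfloor T(\PP(\theta_0>\mu)+\pi/2)\rfloor$. By Lemma~\ref{lem:conc}, $\mu^\star=\mu$ with probability $1-o(1)$.

For $2\le t\le T-L-3$, let $F_t$ be the event that $W_{t-1}$ is outer and $W_t=\dots=W_{t+L}=r_j$. Condition on $F_t$ and on everything known when $u_t$ is chosen. With probability $b$, the run starting at $t$ has length $L+1$ and is followed by an outer level. With probability $q^2b$, it has length $L+3$ and is followed by an outer level. The indices of these two runs lie on opposite sides of $\mu$. Say that the policy \emph{errs at $t$} if $F_t$ holds, one of these two runs occurs, and $u_t\ne\one\{\theta_t>\mu\}$. Whatever $u_t$ is, the conditional probability of an error is at least $q^2b$. The number $Z$ of errors thus satisfies $\E[Z]\ge cTq^L$.

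Let $F$ be the number of events $F_t$ that occur, so that $Z\le F$. Any two of these events are either disjoint or independent. Hence $\E[F^2]\le\E[F]^2+\E[F]\le C(Tq^L)^2$. By the Cauchy--Schwarz inequality,
\[
\E[Z\,\one\{\mu^\star=\mu\}]\ge\E[Z]-\sqrt{\E[F^2]\,\PP(\mu^\star\ne\mu)}\ge cTq^L.
\]

Suppose that $\mu^\star=\mu$ and that the policy errs at the start of a run of length $\ell\in\{L+1,L+3\}$. If $\uu$ is constant on the run, then its days contribute $\ell|\theta_t-\mu|=s/(L+2)$ to~\eqref{eq:loss}. Otherwise, $\uu$ switches between two days $t'$ and $t'+1$ of the run. The run is a valley or a peak, so $|z_{t'}|\le s/2-s/\ell$ and $\sigma_{t'}(\uu)\ge s/\ell$. Different errors involve different terms of~\eqref{eq:loss}. The regret is therefore at least $cTq^Ls/(L+3)-3s$. The proposition follows because $Tq^L/(L+1)\ge\Gamma\to\infty$.
\end{proof}

\subsection{An Order-Optimal Policy}
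\label{sec:policy}

Let $L_0$ be a positive integer with $s/L_0<|r_j|$ for every nonzero level $r_j$. If $L<L_0$, then Proposition~\ref{prop:upper} follows from the trivial bound $\Reg\le r_mT$. We therefore assume $L\ge L_0$ and use the index with
\[
K=\min\big\{L,\lceil\log T/\log(1/q)\rceil\big\}\ge L_0.
\]
The operator knows $\theta_t$ when choosing $u_t$.

\subsubsection{Classes and the Protected Boundary.}

Let $v_1>\dots>v_M\ge0$ be the possible values of $\theta_0^+$. Day $t$ is in \emph{class} $h$ if $\theta_t^+=v_h$. The \emph{boundaries} are $\rho_0=0$ and $\rho_h=\PP(\theta_0^+\ge v_h)$, so that $\rho_M=1$. Set $v_{M+1}=0$, $g_h=v_h-v_{h+1}$, and $\Delta_h=|N/T-\rho_h|$.

For each $j<m$ with $r_j\ge0$, the values $r_j+s/\ell$, $L_0\le\ell\le K$, form a \emph{chain} of consecutive classes. Its \emph{edge} is the boundary $\PP(\theta_0>r_j)$. Likewise, for each $j>1$ with $r_j>0$, the values $r_j-s/\ell$, $L_0\le\ell\le K$, form a chain with edge $\PP(\theta_0\ge r_j)$. We use three facts, which follow from the list of index values.
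\begin{enumerate}
\item[(F1)] Member $\ell$ of a chain contains all valleys (respectively, peaks) of level $r_j$ and length $\ell$. It contains only days from runs of that level and of length at least $\ell$. Its probability, and the total probability of members $\ell,\dots,K$, are therefore both $\Theta(\ell p_j^\ell)$.
\item[(F2)] Every class outside the chains contains all runs of some type of length at most $L_0$. Its probability is therefore at least a positive constant.
\item[(F3)] The edge is adjacent to member $K$. On its other side there is either no class or a class outside the chains.
\end{enumerate}

Call a boundary \emph{near} if $\Delta_h\le T^{-1/3}$. We select one \emph{protected} boundary $\rho^\star$. If no boundary is near, take $\rho^\star=0$. If exactly one is near, take that one. Otherwise, some class between two near boundaries has probability at most $2T^{-1/3}$. By (F2), it belongs to a chain, and we take $\rho^\star$ to be the edge of that chain. By (F1), all near boundaries are then within $CT^{-1/3}$ of $\rho^\star$. Using (F1)--(F3), we obtain the following property in every case.
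\begin{enumerate}
\item[(F4)] Every near boundary other than $\rho^\star$ separates members $\ell$ and $\ell+1$ of the chain with edge $\rho^\star$, for some $\ell\ge c\log T$. In particular, if $0$ or $1$ is near, then it is protected.
\end{enumerate}

\subsubsection{The Policy.}

Let $n_0=T$ and $n_{i+1}=\lceil n_i/2\rceil$, and let $J=O(\log T)$ be the first index with $n_J\le T^{1/3}$. Phase $i<J$ starts when $n_i$ days remain and lasts $\tau_i=n_i-n_{i+1}$ days. No shutoff is called on the last $n_J$ days. Set
\[
\omega=5\log\log T,\qquad b_i=12C_0\sqrt{n_i\omega},
\]
with $C_0$ as in Lemma~\ref{lem:conc}. The policy maintains a real counter, starting from $k_0=N$. In phase $i$, it proceeds as follows.
\begin{enumerate}
\item Compute the surplus $y_i=k_i-\rho^\star n_i$ and the rate
\[
x_i=\rho^\star+\sgn(y_i)\frac{(|y_i|-b_i)^+}{n_i}.
\]
Let $\bar x_i$ be the projection of $x_i$ onto $[0,1]$.
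\item If $\bar x_i=0$, mark no day. Otherwise, find $h$ with $\rho_{h-1}<\bar x_i\le\rho_h$. Mark the days of classes $1,\dots,h-1$ throughout the phase. Mark those of class $h$ during its first $\lfloor\tau_i(\bar x_i-\rho_{h-1})/(\rho_h-\rho_{h-1})\rfloor$ days.
\item Call a PSPS on each marked day with $\theta_t>0$, unless $N$ have already been called.
\item At the end of the phase, obtain $k_{i+1}$ by subtracting from $k_i$ the number of marked days and $\tau_i(x_i-\bar x_i)$.
\end{enumerate}
This is an $L$-policy.

\subsubsection{Regret of the Policy.}

Let $D_i$ be the value of $D$ on phase $i$, and set
\[
d_i=2D_i+1,\qquad \beta=\max_{i<J}\frac{b_i+d_i}{\sqrt{n_i}},\qquad \GG=\big\{D_i\le C_0\sqrt{n_i\omega}\text{ for all }i<J\big\}.
\]
Among the days of all phases, let $R_h$ count the unmarked days in classes $1,\dots,h$, and let $S_h$ count the marked days in classes $h+1,\dots,M$. Define
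\[
E_h=\min\{R_h,S_h\},\qquad O_0=\sum_{i<J}\tau_i(-x_i)^+,\qquad O_M=\sum_{i<J}\tau_i(x_i-1)^+.
\]
We interpret $\beta^2/0$ as $+\infty$.

\begin{lemma}
\label{lem:policy}
\leavevmode
\begin{enumerate}
\item[(a)] On every sample path, $|k_J|\le n_J+C\beta\sqrt{n_J}$, and $E_h\le C\min\{\beta\sqrt T,\beta^2/\Delta_h\}$ for every $h$. The same bound holds for $O_h$ when $h\in\{0,M\}$.
\item[(b)] On $\GG$, if $\rho_h=\rho^\star$, then $E_h=0$. If in addition $h\in\{0,M\}$, then $O_h=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
The number of marked days in phase $i$ is $\tau_i\bar x_i+e_i$, where $|e_i|\le d_i$, and $e_i=0$ if $\bar x_i\in\{0,1\}$. Thus $k_{i+1}=k_i-\tau_ix_i-e_i$. Phase $i$ adds nothing to $R_h$ if $x_i\ge\rho_h$, and adds at most $\tau_i(\rho_h-x_i)+d_i$ otherwise. Similarly, it adds nothing to $S_h$ if $x_i\le\rho_h$, and adds at most $\tau_i(x_i-\rho_h)+d_i$ otherwise.

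For (a), let $w_i=k_i/n_i$. We have $|x_i-w_i|\le b_i/n_i$ and
\[
|w_{i+1}-w_i|=\frac{|\tau_i(w_i-x_i)-e_i|}{n_{i+1}}\le\frac{2\beta}{\sqrt{n_i}}.
\]
Since $w_0=N/T$ and the $n_i$ decrease geometrically,
\begin{equation}
|w_i-N/T|\le\frac{C\beta}{\sqrt{n_i}}\quad(i\le J),\qquad |x_i-N/T|\le\frac{C\beta}{\sqrt{n_i}}\quad(i<J).
\label{eq:drift}
\end{equation}
This bounds $k_J=n_Jw_J$. Suppose that $N/T\ge\rho_h$. By~\eqref{eq:drift}, a phase with $x_i<\rho_h$ has $\sqrt{n_i}\le C\beta/\Delta_h$ and adds at most $C\beta\sqrt{n_i}$ to $R_h$. Summing this geometric sequence gives $R_h\le C\min\{\beta\sqrt T,\beta^2/\Delta_h\}$. If $N/T\le\rho_h$, the same argument bounds $S_h$. It also bounds $O_0$ and $O_M$, because $0\le N/T\le1$.

For (b), note that $d_i\le b_i/4$ on $\GG$ and that $b_{i+1}\le3b_i/4$. If $y_i>b_i$, then
\[
y_{i+1}=y_i-\frac{\tau_i}{n_i}(y_i-b_i)-e_i>b_i-\frac{b_i}4\ge b_{i+1}.
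\]
Symmetrically, $y_i<-b_i$ implies $y_{i+1}<-b_{i+1}$. Hence either $x_i\ge\rho^\star$ in all phases, or $x_i\le\rho^\star$ in all phases. This gives $R_h=0$ or $S_h=0$.

If $\rho^\star=0$, then $y_0\ge0$. As long as $|y_i|\le b_i$, we have $x_i=0$ and $e_i=0$, so the surplus does not change. It can therefore leave the interval $[-b_i,b_i]$ only on the positive side, and $O_0=0$. The case $\rho^\star=1$ is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We first reduce the regret to the quantities in Lemma~\ref{lem:policy}. Let $X=\sum_{t=1}^T|\chi_t|\,\one\{W_t\ge0\}$. Since $\chi_t\ne0$ only when $W_t=\dots=W_{t+K}$,
\begin{equation}
\E[X]\le\frac{sTq^K}{K}\le C\Big(\frac{Tq^L}{L+1}+1\Big).
\label{eq:X}
\end{equation}
If $W_t<0$ and $\chi_t\ne0$, then both $\theta_t$ and $\theta_t-\chi_t$ are negative, because $K\ge L_0$. By Lemma~\ref{lem:index}(a), every schedule $\uu'$ therefore has $V(\uu')\le\sum_t\theta_t^+u'_t+X$. The schedule $\uu$ of the policy satisfies Lemma~\ref{lem:index}(b) with $O(J)$ intervals and uses only days with $\theta_t>0$. Thus $V(\uu)\ge\sum_t\theta_t^+u_t-X-CJ$.

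Let $U$ be the total number of marked days, and let $U_h=U-S_h$ be the number in classes $1,\dots,h$. Writing $v_h=\sum_{h'\ge h}g_{h'}$, we obtain
\begin{align*}
H&\le\sum_{h=1}^Mg_h\min\{N,U_h+R_h\}+v_1n_J+X,\\
V(\uu)&\ge\sum_{h=1}^Mg_hU_h-v_1(U-N)^+-X-CJ.
\end{align*}
Moreover, $\min\{N,U_h+R_h\}-U_h=\min\{N-U+S_h,R_h\}\le E_h+|N-U|$. The counter update gives $|N-U|\le|k_J|+O_0+O_M$. Since $\sum_hg_h=v_1\le r_m+s$,
\begin{equation}
H-V(\uu)\le\sum_{h=1}^Mg_hE_h+C\big(O_0+O_M+|k_J|+n_J+J\big)+2X.
\label{eq:master}
\end{equation}
The term $2X$ is handled by~\eqref{eq:X}. We show that the rest has expectation $O(\Gamma)$.

\emph{Outside $\GG$.} By Lemma~\ref{lem:policy}(a), the rest is at most $C(\beta\sqrt T+T^{1/3})$. Lemma~\ref{lem:conc} gives $\PP(\GG^c)\le C(\log T)^{-4}$. Applied with parameter $3\log T$, it also gives $\beta\le C\sqrt{\log T}$ except with probability $CT^{-2}$. Finally, $\beta\le C\sqrt T$ always holds. Hence $\E[\beta\one_{\GG^c}]\le C(\log T)^{-3}$, and the contribution of $\GG^c$ is $O(\Gamma)$.

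\emph{On $\GG$, boundaries that are protected or not near.} On $\GG$, we have $\beta\le C\sqrt{\log\log T}$. The protected boundary contributes nothing, by Lemma~\ref{lem:policy}(b). The boundaries that are not near contribute at most $CT^{1/3}\log\log T$ in total, by Lemma~\ref{lem:policy}(a) and $\sum_hg_h\le C$. By (F4), these two cases also cover $O_0$ and $O_M$. The terms $|k_J|$, $n_J$, and $J$ are $O(T^{1/3})$.

\emph{On $\GG$, the other near boundaries.} By (F4), such a boundary $\rho_h$ separates members $\ell$ and $\ell+1$ of one fixed chain, with $\ell\ge c\log T$. Hence
\begin{equation}
g_h=\frac{s}{\ell(\ell+1)}\le\frac{C}{(\log T)^2}.
\label{eq:gap}
\end{equation}
Let $\xi_h=|\rho_h-\rho^\star|$. By (F1), $\xi_h=\Theta(\ell p_j^\ell)$, so any interval $[\xi,2\xi]$ contains $O(1)$ of these numbers. Moving from $\rho^\star$ to $\rho_h$ changes each of $R$ and $S$ by at most the number of days in the classes between the two boundaries. That number has mean at most $T\xi_h$. Combining this with both parts of Lemma~\ref{lem:policy},
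\[
\E[E_h\one_\GG]\le C\min\Big\{T\xi_h,\ B,\ \frac{B^2}{T\Delta_h}\Big\}.
\]
We sum this bound over three groups. Let $\zeta=|N/T-\rho^\star|$.
\begin{itemize}
\item The terms with $\xi_h\le B/T$ sum to $O(B)$, by the first entry of the minimum.
\item There are $O(1)$ terms with $\xi_h\in[\zeta/2,2\zeta]$. They sum to $O(B)$, by the second entry.
\item Every remaining term has $\xi_h>B/T$ and $\Delta_h\ge|\xi_h-\zeta|\ge\xi_h/2$. These terms sum to $O(B)$, by the third entry.
\end{itemize}
By~\eqref{eq:gap}, these boundaries contribute $O(B/(\log T)^2)=O(\Gamma)$ to the expectation of~\eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, use Proposition~\ref{prop:short} if $Tq^L/(L+1)\ge\Gamma$, and Proposition~\ref{prop:long} otherwise.
\end{proof}

\section{Numerical Example}
\label{sec:example}

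The simulations of~\citep{source} use $A=1000$, $a=0.2$, and $s_1=s_2=2$, in millions of dollars. With these costs, the spacing condition in Assumption~\ref{as:main} holds whenever the possible risk probabilities differ by more than $0.008$.

As an illustration, let $\varphi_t$ equal $0$, $0.02$, or $0.1$ with probabilities $0.7$, $0.2$, and $0.1$. The levels are $-0.2$, $19.8$, and $99.8$, and $q=0.2$. A stretch of $\ell$ moderate days between two severe days has index $19.8+4/\ell$. By~\eqref{eq:rho} and~\eqref{eq:deficit}, the budget in Proposition~\ref{prop:long} lies $O(\sqrt{T\log\log T})$ below $0.103125\,T$. This is a budget that almost suffices to cover all severe days and all moderate stretches between them. For a season of $122$ days, \eqref{eq:Lstar} gives $L^\star\approx2.3$. This figure is only indicative, because our bounds are asymptotic and we have not optimized their constants.

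\section{Conclusion}
\label{sec:conclusion}

In this work, we determine the order of the worst-case regret of budgeted PSPS scheduling for every forecast length up to $(1-\varepsilon)T$, under i.i.d.\ risk levels and a small positive switching cost. The regret decays geometrically with the forecast length until it reaches order $\sqrt{T\log\log T}/(\log T)^2$, where it remains. The uniformly bounded regret of the multiple secretary problem therefore does not extend to the model of~\citep{source}, even with forecasts that cover most of the season.

The lower bounds concern the worst budget, and other budgets can be easier. They apply to the Markov model of~\citep{source} as a whole, since our instances belong to it. The matching upper bound is proved only under Assumption~\ref{as:main}. The exact order for correlated weather, and for switching costs large enough to merge runs of different levels, remains open.

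\end{document}
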